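# How Large Must a Market Be for Approximate Incentive Compatibility?

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient trade that is voluntary and unsubsidized cannot, in general, be incentive compatible. Balcan, Sandholm, and Vitercik use samples to estimate how far a given mechanism falls short on a given distribution. We determine how far the best such mechanism must fall short on the worst distribution. We consider exchanges with $n$ i.i.d. agents and $m$ goods, and we measure the gain from misreporting on average over the agents and their types.

For quasi-linear agents with bounded trades and concave, Lipschitz valuations, the answer is $\Theta(\min\{1,\sqrt{m/n}\})$. Every Walrasian mechanism with bounded prices attains this rate, with no assumption on the distribution.

For indivisible goods and arbitrary bounded valuations, the answer is $\Theta(\min\{1,m/\sqrt n\})$. Here each agent trades at most $k$ units for a constant $k\ge7$, each is absent with probability at least $1/2$, the budget constraint holds in expectation, and $m\ge 2\log_2 n$.

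Finally, quasi-linearity cannot be dropped from the first result. We give a fixed distribution, with four goods and six types of trader, under which every Walrasian mechanism remains manipulable by a constant amount as $n\to\infty$.

## 1 Introduction

A market designer usually wants an efficient allocation, voluntary participation, no subsidy, and truthful reports. These goals conflict [Hurwicz, 1972, Myerson and Satterthwaite, 1983]. Call markets and combinatorial exchanges typically keep the first three and give up the fourth. The customary defense is that one participant in a large market has little to gain by lying.

Balcan et al. [2019] made this defense checkable. Given a mechanism and samples of the agents' types, they estimate the gain from misreporting. Their estimate does not tell the designer how small a gain she can hope for, whether another mechanism would do better, or how many participants she needs.

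Classical limit theorems do not settle these questions either. They typically assume that the limit economy is regular [Roberts and Postlewaite, 1976], or that there are finitely many types, each with positive probability [Azevedo and Budish, 2019]. Regularity is a property of a distribution that the designer does not know. The finite-type argument needs many agents of every type, and the number of substantially different valuations over $m$ goods is at least exponential in $m$.

### 1.1 Our contributions

We study the *average incentive compatibility approximation factor* $\bar\gamma$, which is the ex-interim gain from the best misreport, averaged over agents and their types. Averaging is necessary, since a rare type may trade in a thin market however large $n$ is (Remark 3.7). We call a mechanism *admissible* if it is exactly efficient, is ex-interim individually rational, and runs no expected deficit.

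**Markets with clearing prices (Section 3).** For quasi-linear i.i.d. agents in an exchange, every Walrasian mechanism whose prices assign bounded value to every possible trade has $\bar\gamma=O(\sqrt{m/n})$. Valuations may have complements, the distribution may have atoms and gaps, and the equilibrium may be selected arbitrarily. The bound holds even if an agent sees all other reports before choosing her own. It extends to non-identical agents and to auctions with a fixed supply if each agent is absent with constant probability. For concave, Lipschitz valuations, we prove a matching lower bound for every admissible mechanism, including those designed with knowledge of the distribution.

**Combinatorial exchanges (Section 4).** With indivisible goods, clearing prices need not exist. Suppose that values and trade sizes are bounded and that each agent is absent with constant probability. We give an admissible mechanism with $\bar\gamma=O(m/\sqrt n)$. It depends on the distribution through one scalar, which can be estimated from samples. We prove a matching lower bound when trades of seven units are allowed and $2\log_2n\le m\le\sqrt n$. Thus, for a small fixed target $\bar\gamma$, indivisibility raises the required number of agents from $\Theta(m)$ to $\Theta(m^2)$.

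**Income effects (Section 5).** Our first result shows that sampling noise can replace regularity for quasi-linear agents. This is false in general exchange economies. We construct one distribution, independent of $n$, under which a constant fraction of the agents gain a constant amount from one fixed misreport, in every Walrasian mechanism and for all large $n$.

**Key challenges.** Without regularity, one report can move prices by a constant, so we cannot argue that prices are stable. Instead, we view clearing prices as a hypothesis fitted to the reports. The total gain from misreporting is at most the amount by which this hypothesis overfits. Uniform convergence, which Balcan et al. use to bound the error of an estimate, then bounds the gain itself.

The constructions face the opposite difficulty: they must survive fluctuations of order $\sqrt n$ in the population. For indivisible goods, we use an expander to bind small trades into batches that are larger than these fluctuations. For income effects, we build a market in which the fluctuations cancel up to $O(1)$. One agent can then set its price, and that price changes demand in another market by order $\sqrt n$.

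### 1.2 Additional related research

**Large markets.** Azevedo and Budish [2019] prove that envy-free mechanisms have gains $O(n^{-1/2+\epsilon})$ for each full-support distribution on a finite type space. Their bound covers every type and allows income effects, but its constant depends on the distribution. Ours is an average bound that is uniform over distributions and explicit in $m$.

Roberts and Postlewaite [1976] and Jackson and Manelli [1997] rely on regularity of the limit economy. Faster rates are known for one good with well-behaved densities [Rustichini et al., 1994] and for strongly monotone demand [Watt, 2026]. Nguyen [2026] bounds the effect of one report in markets with random budgets. Echenique et al. [2026] obtain approximate incentive compatibility in combinatorial assignment with finitely many types and a known limit economy. Like us, they compare fractional and integral optima. To our knowledge, the tight rates above and the example of Section 5 are new.

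**Uncertain participation.** We take the assumption that agents may be absent from Swinkels [2001] and Feldman et al. [2016], who use it to bound equilibrium inefficiency in uniform-price auctions. Cole and Tao [2016] analyze Walrasian auctions with gross substitutes and random supply.

**Generalization of prices.** Devanur and Hayes [2009] and Hsu et al. [2016] show that prices computed on a sample perform well on fresh agents. The link between leave-one-out stability and generalization is standard [Bousquet and Elisseeff, 2002]. So is the link between competitive payoffs, marginal contributions, and incentives [Makowski and Ostroy, 1987]. Section 3.1 combines these ideas.

**Budget balance in exchanges.** Parkes et al. [2001] restore budget balance by shrinking Vickrey discounts, and Lubin and Parkes [2009] compare such rules empirically. Our mechanism in Section 4 is an ex-ante version of the Fractional rule of Parkes et al. Our lower bounds follow the familiar comparison between information rents and surplus [Myerson and Satterthwaite, 1983], and the one in Section 4 exploits free riding [Mailath and Postlewaite, 1990]. Both use exact efficiency. Giving up some trades can restore truthfulness [McAfee, 1992].

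## 2 Preliminaries and notation

There are $n$ agents and $m$ goods. A *trade* is a vector in a set $X\subseteq\mathbb R^m$ that contains $0$. Positive coordinates are purchases and negative coordinates are sales.

In Sections 3 and 4, an agent's type is either a bounded valuation $v:X\to\mathbb R$ with $v(0)=0$, or the symbol $\bot$. Her utility is her value minus her payment. An agent of type $\bot$ is *absent*: she does not trade, pay, or misreport. Types are independent, with joint distribution $\mathcal D$. Given a profile $t$, we write $t_{-i}$ for the other agents' types and $t^{-i}$ for the profile $(\bot,t_{-i})$.

An allocation $(x_1,\dots,x_n)$ is feasible if $\sum_i x_i\le s$, where $s\ge0$ is an outside supply. Unless stated otherwise, $s=0$. We write $W(t)$ for the maximum total value of a feasible allocation.

Under a mechanism $M$, let $u_i(t_i,t_i',t_{-i})$ be agent $i$'s expected utility when her type is $t_i$, she reports $t_i'$, and the others report $t_{-i}$. We assume that the quantities below are measurable.

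**Definition 2.1.** Let
$$\gamma_i(t_i)=\sup_{t_i'}\ \mathbb E_{t_{-i}}\big[u_i(t_i,t_i',t_{-i})-u_i(t_i,t_i,t_{-i})\big].$$
The *average approximation factor* and the *expected ex-post regret* of $M$ are
$$\bar\gamma(M,\mathcal D)=\frac1n\sum_i\mathbb E\,\gamma_i(t_i),\qquad \Gamma(M,\mathcal D)=\frac1n\sum_i\mathbb E\sup_{t_i'}\big[u_i(t_i,t_i',t_{-i})-u_i(t_i,t_i,t_{-i})\big].$$

Balcan et al. [2019] estimate $\sup_{i,t_i}\gamma_i(t_i)$, while $\Gamma$ is the measure used by Dütting et al. [2019]. Clearly $\bar\gamma\le\Gamma$. We prove upper bounds for $\Gamma$ and lower bounds for $\bar\gamma$.

**Definition 2.2.** A mechanism is *admissible* for $\mathcal D$ if:

1. it maximizes total reported value at every profile;
2. $\mathbb E_{t_{-i}}u_i(t_i,t_i,t_{-i})\ge0$ for every agent $i$ and every type $t_i$; and
3. the expected sum of payments under truthful reports is nonnegative.

Let $\gamma^*(\mathcal D)$ be the infimum of $\bar\gamma(M,\mathcal D)$ over admissible mechanisms.

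The *indirect utility* of a valuation $v$ at prices $p$ is
$$\phi(v,p)=\sup_{x\in X}\,[v(x)-p\cdot x],$$
and $\phi(\bot,p)=0$. A *Walrasian equilibrium* consists of prices $p\ge0$ and a feasible allocation such that each $x_i$ attains $\phi(t_i,p)$ and $p\cdot(s-\sum_ix_i)=0$. A *Walrasian mechanism* selects an equilibrium of the reported profile and charges agent $i$ the amount $p\cdot x_i$. It is admissible for every distribution.

Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3 Markets with clearing prices

In this section, we bound the regret of every Walrasian mechanism with bounded prices. We then show that no admissible mechanism has a better worst-case rate.

### 3.1 Incentive guarantees via generalization

Fix a Walrasian mechanism with price rule $p(\cdot)$. We may take it to be deterministic, by conditioning on its random bits. Define the *leave-one-out gap*
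$$\Lambda(t)=\sum_{i=1}^n\big[\phi(t_i,p(t^{-i}))-\phi(t_i,p(t))\big].$$
It compares each agent's utility at prices computed without her to her utility at prices computed with her.

**Lemma 3.1.** *Every Walrasian mechanism satisfies $n\,\Gamma(M,\mathcal D)\le\mathbb E\,\Lambda(t)$.*

*Proof.* Let $(p,x)$ be the equilibrium selected when agent $i$ makes an arbitrary report, and let $(q,y)$ be the one selected at $t^{-i}$. Each agent $j\ne i$ optimizes in both, so $(p-q)\cdot(x_j-y_j)\le0$.

Let $\omega,\omega'\ge0$ be the unsold quantities in the two equilibria. Then $p\cdot\omega=q\cdot\omega'=0$ and $\sum_{j\ne i}(x_j-y_j)=\omega'-\omega-x_i$. Summing over $j\neq i$ gives
$$(p-q)\cdot x_i\ \ge\ (p-q)\cdot(\omega'-\omega)=p\cdot\omega'+q\cdot\omega\ \ge\ 0.$$
Hence agent $i$'s utility from any report is at most $\phi(t_i,q)$. Her truthful utility is $\phi(t_i,p(t))$. ∎

From now on, suppose that prices lie in a set $P\subseteq\mathbb R^m_{\ge0}$ with
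$$|p\cdot x|\le H\qquad\text{for all }p\in P,\ x\in X.\tag{1}$$
Fix $p^\circ\in P$ and let $\psi(v,p)=\phi(v,p)-\phi(v,p^\circ)$. Then $|\psi|\le2H$, and $\Lambda$ is unchanged if $\phi$ is replaced by $\psi$.

We use two standard facts about independent uniform signs $\sigma_i$ [see Vershynin, 2018].

- *Symmetrization.* For independent random functions $f_i$, we have $\mathbb E\sup_p|\sum_i(f_i(p)-\mathbb Ef_i(p))|\le2\,\mathbb E\sup_p|\sum_i\sigma_if_i(p)|$.
- *Dudley's bound.* If $0\in A\subseteq\mathbb R^r$ and $\mathcal N(A,\epsilon)$ is the Euclidean covering number, then $\mathbb E\sup_{a\in A}|\sigma\cdot a|\le C\int_0^\infty\sqrt{\ln\mathcal N(A,\epsilon)}\,d\epsilon$.

**Lemma 3.2.** *For any fixed types $t_1,\dots,t_r$,*
$$\mathbb E_\sigma\sup_{p\in P}\Big|\sum_{i=1}^r\sigma_i\psi(t_i,p)\Big|\le CH\sqrt{mr}.$$

*Proof.* The function $\|p\|=\sup_{x\in X}|p\cdot x|$ is a seminorm on the span of $P$, and every $\psi(v,\cdot)$ is $1$-Lipschitz with respect to it. By (1) and the usual volume bound, $P$ has an $\epsilon$-cover of size $(1+2H/\epsilon)^m$ in this seminorm. Such a cover yields an $\epsilon\sqrt r$-cover of the vectors $(\psi(t_i,p))_{i\le r}$. Dudley's bound is therefore at most
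$$C\sqrt r\int_0^{2H}\sqrt{m\ln(1+2H/\epsilon)}\,d\epsilon\le CH\sqrt{mr}.\qquad∎$$

We also need an identity for absent agents. Suppose each agent is absent with probability at least $\delta\in(0,1)$. We can generate $t_i$ from independent variables $\tau_i$ and $z_i\sim\mathrm{Bernoulli}(\delta)$, setting $t_i=\bot$ if $z_i=1$ and $t_i=\tau_i$ otherwise. Conditional on $\tau$, every function $f$ of the profile satisfies
$$\mathbb E\big[f(t^{-i})-f(t)\big]=\frac1\delta\,\mathbb E\big[(z_i-\delta)f(t)\big].\tag{2}$$
Indeed, both sides equal $(1-\delta)\big(\mathbb E[f(t)\mid z_i=1]-\mathbb E[f(t)\mid z_i=0]\big)$.

**Lemma 3.3.** *Let $p(\cdot)$ be any map from profiles to $P$.*

*(a) If types are i.i.d. and $p(t)$ always minimizes $\sum_i\phi(t_i,\cdot)$ over $P$, then $\mathbb E\Lambda\le CH\sqrt{mn}$.*

*(b) If each agent is absent with probability at least $\delta$, then $\mathbb E\Lambda\le CH\sqrt{mn/\delta}$.*

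*Proof.* (a) Let $F(p)=\mathbb E\,\psi(t_1,p)$, let $F^*=\inf_PF$, and let
$$Z=\sup_{p\in P}\Big|\sum_j\psi(t_j,p)-nF(p)\Big|.$$
By symmetrization and Lemma 3.2, $\mathbb EZ\le CH\sqrt{mn}$. By the definition of $Z$, we have $\sum_i\psi(t_i,p(t))\ge nF^*-Z$.

The vector $p(t^{-i})$ minimizes $\sum_{j\ne i}\psi(t_j,\cdot)$, which is uniformly within $Z+2H$ of $nF$. Thus $nF(p(t^{-i}))\le nF^*+2Z+4H$. This vector is also independent of $t_i$, so $\mathbb E\,\psi(t_i,p(t^{-i}))=\mathbb E\,F(p(t^{-i}))$. Summing over $i$ gives $\mathbb E\Lambda\le3\,\mathbb EZ+4H$.

(b) Condition on $\tau$ and apply (2) to $f(t)=\psi(\tau_i,p(t))$ for each $i$. By symmetrization and Lemma 3.2,
$$\mathbb E\Lambda=\frac1\delta\,\mathbb E\sum_i(z_i-\delta)\psi(\tau_i,p(t))\le\frac2\delta\,\mathbb E\sup_{p\in P}\Big|\sum_i\sigma_iz_i\psi(\tau_i,p)\Big|\le\frac{CH}\delta\,\mathbb E\sqrt{m\textstyle\sum_iz_i}.$$
By Jensen's inequality, the last expectation is at most $\sqrt{m\delta n}$. ∎

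These lemmas yield our first main result.

**Theorem 3.4.** *Let $M$ be any Walrasian mechanism whose prices satisfy (1).*

*(a) If $s=0$ and types are i.i.d., then $\Gamma(M,\mathcal D)\le CH\sqrt{m/n}$.*

*(b) For any supply $s$ and any independent types such that each agent is absent with probability at least $\delta$, we have $\Gamma(M,\mathcal D)\le CH\sqrt{m/(\delta n)}$.*

*Proof.* By Lemmas 3.1 and 3.3, it remains to check that equilibrium prices minimize $\sum_i\phi(t_i,\cdot)$ when $s=0$. If $(p,x)$ is an equilibrium and $q\ge0$, then
$$\sum_i\phi(t_i,p)=\sum_iv_i(x_i)\le\sum_i[v_i(x_i)-q\cdot x_i]\le\sum_i\phi(t_i,q).\qquad∎$$

The theorem applies to any domain on which such a mechanism exists. Examples include uniform-price auctions, markets with gross substitutes, and markets that assign lotteries over bundles and clear in expectation.

### 3.2 A matching lower bound

In the *concave domain*, $X$ is the unit $\ell_1$ ball, and valuations are concave and $1$-Lipschitz in $\ell_1$.

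**Lemma 3.5.** *Every profile in the concave domain has a Walrasian equilibrium with $p\in[0,1]^m$. Hence Theorem 3.4 applies with $H=1$.*

*Proof.* Given any $x\in X^n$, we can remove the excess demand for each good by lowering positive coordinates toward zero. This keeps all trades in $X$ and loses at most one unit of value per unit removed. Therefore
$$W(t)=\max_{x\in X^n}\min_{p\in[0,1]^m}\sum_i[v_i(x_i)-p\cdot x_i]=\min_{p\in[0,1]^m}\sum_i\phi(t_i,p),$$
where the second equality is the minimax theorem. Let $p$ be a minimizer and let $x$ be an efficient allocation. Then
$$W(t)=\sum_iv_i(x_i)\le\sum_i[v_i(x_i)-p\cdot x_i]\le\sum_i\phi(t_i,p)=W(t).$$
Equality holds throughout, so $(p,x)$ is an equilibrium. ∎

**Theorem 3.6.** *In the concave domain, for all $m\ge1$ and $n\ge32$,*
$$\sup_{\mathcal D\text{ i.i.d.}}\gamma^*(\mathcal D)=\Theta\big(\min\{1,\sqrt{m/n}\}\big).$$

*Proof.* The upper bound follows from Theorem 3.4, Lemma 3.5, and the trivial bound $\Lambda\le2n$.

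For the lower bound, we use $m'=\min\{m,\lfloor n/32\rfloor\}$ of the goods and valuations of the form
$$v(x)=\sum_j\big[b_j\max\{x_j,0\}-c_j\max\{-x_j,0\}\big].$$
By default, $b_j=0$ and $c_j=1$. A *buyer* of good $j$ instead has $b_j=2/3$, and a *seller* of good $j$ instead has $c_j=1/3$. Each of these $2m'$ types has probability $1/(4m')$, and an agent is absent otherwise. If good $j$ has $B_j$ buyers and $S_j$ sellers, then $W=\frac13\sum_j\min\{B_j,S_j\}$.

Fix an admissible mechanism. Suppose a buyer of good $j$ reports $b_j=1/3+\epsilon$. Efficiency gives her a full unit whenever $B_j\le S_j$, where $B_j$ includes her. Her reported type has nonnegative expected utility, so her true expected utility is at least $1/3-\epsilon$ times the probability of this event. The same holds for a seller who reports $c_j=2/3-\epsilon$, with the event $S_j\le B_j$.

The truthful utilities sum to at most $\mathbb EW$ in expectation. Letting $\epsilon\to0$ gives
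$$n\bar\gamma\ge\frac13\sum_j\mathbb E\big[B_j\mathbf 1_{B_j\le S_j}+S_j\mathbf 1_{S_j\le B_j}-\min\{B_j,S_j\}\big]=\frac13\sum_j\mathbb E\big[B_j\mathbf 1_{B_j=S_j}\big].\tag{3}$$

The count $B_j+S_j$ is binomial with mean $\lambda=n/(2m')\ge16$ and success probability at most $1/2$. It is even with probability at least $1/2$. By Chebyshev's inequality, it is at least $\lambda/2$ with probability at least $3/4$. So with probability at least $1/4$, it equals $2r$ for an integer $r\ge\lambda/4$. Given this value, the expectation of $B_j\mathbf 1_{B_j=S_j}$ is $r\binom{2r}r4^{-r}\ge\sqrt r/2$.

Each expectation on the right of (3) is thus at least $\sqrt\lambda/16$, and $\bar\gamma\ge\frac1{68}\sqrt{m'/n}$. ∎

**Remark 3.7.** Take one good, and give buyers and sellers probability $1/n$ each. The right side of (3) is then a positive constant, while the expected number of traders is two. Hence $\sup_{i,t_i}\gamma_i(t_i)=\Omega(1)$ for every admissible mechanism. No bound that is uniform over distributions can vanish for the worst type.

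## 4 Combinatorial exchanges

In the *indivisible domain*, $X=\{x\in\mathbb Z^m:\|x\|_1\le k\}$, and a valuation is any function $v:X\to[-1,1]$ with $v(0)=0$. Walrasian equilibria may not exist. In this section, we show that the optimal rate changes as well.

### 4.1 A mechanism with one parameter

Let $\mu_i(t)=W(t)-W(t^{-i})\ge0$ be agent $i$'s marginal contribution. For $\alpha\in[0,1]$, the mechanism $M_\alpha$ chooses an efficient allocation. It charges each agent her reported value for her trade, minus $\alpha$ times her reported marginal contribution. A truthful agent receives utility $\alpha\mu_i(t)\ge0$. Define
$$A=\frac1n\,\mathbb E\sum_i\mu_i(t),\qquad B=\frac1n\,\mathbb E\,W(t).$$

**Lemma 4.1.** *The mechanism $M_\alpha$ is admissible if $\alpha A\le B$, and $\Gamma(M_\alpha,\mathcal D)\le(1-\alpha)A$.*

*Proof.* The expected sum of payments is $n(B-\alpha A)$. Under any report, an agent's utility in $M_\alpha$ is at most her utility in $M_1$. The latter is the Vickrey–Clarke–Groves mechanism, in which her best utility is $\mu_i(t)$. So she gains at most $(1-\alpha)\mu_i(t)$. ∎

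**Theorem 4.2.** *In the indivisible domain, suppose that types are independent and each agent is absent with probability at least $\delta$. Then $A-B\le Ckm/\sqrt{\delta n}$. Consequently, for $\alpha=\min\{1,B/A\}$ (or $\alpha=1$ if $A=0$), the mechanism $M_\alpha$ is admissible and*
$$\Gamma(M_\alpha,\mathcal D)\le\frac{Ckm}{\sqrt{\delta n}}.$$

*Proof.* Let $\overline W(t)$ be the optimum of the linear program in which each agent receives a lottery over $X$ and feasibility holds in expectation. Excess demand for good $j$ can be removed by moving probability from trades $x$ with $x_j\ge1$ to $x-e_j$. This loses at most $2$ per unit removed. As in Lemma 3.5,
$$\overline W(t)=\min_{p\in[0,2]^m}\sum_i\phi(t_i,p).$$
Let $p(t)$ be a minimizer, and note that (1) holds with $H=2k$. Evaluating the sum at $p(t^{-i})$ shows that $\overline W(t)-\overline W(t^{-i})\le\phi(t_i,p(t^{-i}))$. Therefore
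$$\sum_i\big[\overline W(t)-\overline W(t^{-i})\big]-\overline W(t)\le\Lambda(t).\tag{4}$$

Next, let $g=\overline W-W$. In a basic optimal solution of the linear program, at most $m$ agents randomize. Giving them the zero trade loses value at most $m$ and creates at most $km$ units of excess demand. Removing these units loses at most $2km$ more. Hence $0\le g\le3km$.

By (4), and then by (2) applied to $g$,
$$n(A-B)\le\mathbb E\Lambda+\mathbb E\,g(t)+\sum_i\mathbb E\big[g(t^{-i})-g(t)\big]\le\mathbb E\Lambda+3km+\frac{3km}\delta\,\mathbb E\Big|\sum_i(z_i-\delta)\Big|.$$
The last expectation is at most $\sqrt{\delta n}$, and $\mathbb E\Lambda\le Ck\sqrt{mn/\delta}$ by Lemma 3.3(b). Lemma 4.1 completes the proof. ∎

Samples suffice both to choose $\alpha$ and to certify the result, with no search over misreports.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $\hat A$ and $\hat B$ be the empirical versions of $A$ and $B$ over $N$ sampled profiles. Let $\epsilon=(2k+1)\sqrt{\ln(4/\beta)/(2N)}$, and let $\alpha$ be the point of $[0,1]$ nearest to $(\hat B-\epsilon)/(\hat A+\epsilon)$. With probability at least $1-\beta$, the mechanism $M_\alpha$ is admissible and*
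$$\Gamma(M_\alpha,\mathcal D)\le\max\{0,\hat A-\hat B+2\epsilon\}\le\frac{Ckm}{\sqrt{\delta n}}+4\epsilon.$$

*Proof.* Deleting an agent and repairing feasibility shows that $\mu_i\le2k+1$. Also $0\le W\le n$. By Hoeffding's inequality, both estimates are within $\epsilon$ of their means with probability at least $1-\beta$. In that case, $\alpha A\le B$ and
$$(1-\alpha)A\le(1-\alpha)(\hat A+\epsilon)\le\max\{0,\hat A-\hat B+2\epsilon\}.$$
Now apply Lemma 4.1 and Theorem 4.2. ∎

### 4.2 A matching lower bound

We build an exchange in which efficient production comes in batches of about $\sqrt n$ units. The last batch usually has spare units, so a consumer who bids almost nothing is still served.

We use the existence of expanders [Bollobás, 1988]. There is a constant $h\in(0,1]$ such that, for every even $L\ge4$, some $3$-regular graph on $L$ vertices has at least $h\min\{|S|,L-|S|\}$ edges leaving every vertex set $S$.

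**Theorem 4.4.** *Fix $k\ge7$. In the indivisible domain, for all sufficiently large $n$ and all $m\ge2\log_2n$,*
$$\sup_{\mathcal D}\gamma^*(\mathcal D)=\Theta\big(\min\{1,m/\sqrt n\}\big).$$
*The supremum is over i.i.d. distributions in which each agent is absent with probability at least $1/2$, and the constants depend only on $k$.*

*Proof.* The upper bound follows from Theorem 4.2 and the bound $\mu_i\le2k+1$. We prove the lower bound in three steps.

*Step 1: the market.* Let $L$ be the largest even integer that is at most $\min\{m/4,\sqrt n\}$. Let $\ell\ge0$ be the least integer such that $Q:=L2^\ell\ge\sqrt n$. For large $n$, we have $L\ge4$, $Q\le2\sqrt n$, and $\ell+1\le\frac12\log_2n\le m/4$.

Take an expander on $L$ vertices. Create one *link* good for each of its $3L$ directed edges, and create *chain* goods $g_0,\dots,g_\ell$. This uses at most $m$ goods.

Let $c=h/(2k)$ and $b=2c\cdot2^{-\ell}$. Each type has one designated trade, shown below, and values every other nonzero trade at $-1$.

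| Type | Buys | Sells | Value | Probability |
|---|---|---|---|---|
| Producer $j$, for each vertex $j$ | one unit of each link into $j$ | one unit of each link out of $j$, and one of $g_0$ | $-c$ | $1/(8L)$ |
| Converter $i$, for $1\le i\le\ell$ | one unit of $g_{i-1}$ | two units of $g_i$ | $0$ | $2^{i-\ell}/16$ |
| Consumer | one unit of $g_\ell$ | nothing | $b$ | $\rho$ |

Choose $\rho\in[1/256,1/128]$ so that $(n-1)\rho=rQ-Q/4$ for an integer $r$. This is possible for large $n$. The remaining probability, which exceeds $1/2$, goes to $\bot$.

*Step 2: a bound on welfare.* We claim that if there are $K$ consumers, then every feasible allocation has total value at most
$$\frac b2\big(K-\operatorname{dist}(K,Q\mathbb Z)\big).\tag{5}$$

Let $y_j$ be the number of producers of type $j$ who make their designated trade, and let $Y=\sum_jy_j$. Suppose that undesignated trades supply $R_1$ units of link goods and $R_2$ units of chain goods. These trades cost at least $(R_1+R_2)/k$ in total.

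Let $\tilde y$ be an integer median of the $y_j$. Feasibility of the link goods, followed by expansion of each level set of $y$, gives
$$R_1\ge\sum_{\text{edges }\{j,j'\}}|y_j-y_{j'}|\ge h\sum_j|y_j-\tilde y|\ge h\operatorname{dist}(Y,L\mathbb Z).$$

Give $g_i$ the weight $2^{\ell-i}$. The converters' designated trades preserve total weight, so at most $2^\ell(Y+R_2)$ consumers are served. Since $2^\ell b=2c\le1/k$, the $R_2$ units add no more value than they cost.

Writing $\nu=2^{-\ell}K$, the total value is therefore at most
$$2c\min\{\nu,Y\}-cY-2c\operatorname{dist}(Y,L\mathbb Z)=c\big(\nu-|\nu-Y|-2\operatorname{dist}(Y,L\mathbb Z)\big).$$
By the triangle inequality, this is at most $c(\nu-\operatorname{dist}(\nu,L\mathbb Z))$, which equals (5).

*Step 3: free riding.* Fix a consumer, and let her report a small value $\epsilon>0$ in place of $b$. Let $K$ be the number of other consumers. Call the other agents' profile *good* if $rQ-Q/2<K<rQ$ and every producer and converter type appears at least half its expected number of times.

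By Chebyshev's inequality, the first condition fails with probability at most $(n/128)/(Q/4)^2\le1/8$. The second condition concerns $O(\sqrt n)$ counts, each with mean at least $(n-1)/(8Q)=\Omega(\sqrt n)$. By Chernoff bounds, it fails with probability $o(1)$. Thus, for large $n$, the profile is good with probability at least $3/4$.

At a good profile, use $r$ producers of each type and $rL2^{i-1}$ converters of each type $i$. Enough agents are present, because $rQ\le n/64$ for large $n$. This yields $rQ\ge K+1$ units of $g_\ell$, so every consumer can be served. The total reported value is
$$bK+\epsilon-crL=\frac b2\big(K-\operatorname{dist}(K,Q\mathbb Z)\big)+\epsilon.$$
Step 2 bounds by (5) the value of every allocation that does not give the misreporting consumer her designated trade. Every efficient allocation therefore serves her.

In an admissible mechanism, her reported type has nonnegative expected utility. Her true expected utility is thus at least $\frac34(b-\epsilon)$. Under truthful reports, admissibility and (5) imply that the consumers' expected utilities sum to at most $\mathbb EW\le b\rho n/2$. Letting $\epsilon\to0$ gives
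$$\bar\gamma\ge\frac{\rho b}4=\frac{\rho c}2\cdot\frac LQ=\Omega\big(\min\{1,m/\sqrt n\}\big).\qquad∎$$

## 5 Markets with income effects

We now drop quasi-linearity and consider classical exchange economies. A type consists of an endowment and a utility function on $\mathbb R_{\ge0}^m$, and agents may misreport only their utility functions. In an equilibrium, markets clear and each agent receives a best bundle among those that cost no more than her endowment. A Walrasian mechanism returns a feasible allocation, which must be an equilibrium allocation of the reported economy whenever one exists.

Roberts and Postlewaite [1976] showed that manipulation can persist along a deterministic sequence of economies with an irregular limit. Theorem 3.4 shows that i.i.d. sampling eliminates this problem, on average, for quasi-linear agents. With income effects, it does not.

**Theorem 5.1.** *There is a distribution over $\bot$ and six types, on four goods, with the following properties. All utility functions are concave, nondecreasing, and Lipschitz, and $\bot$ has probability at least $1/2$. There are a type $\mathsf S$ in the support, a misreport, and a constant $\gamma_0>0$ such that, for all sufficiently large $n$ and every Walrasian mechanism for $n$ i.i.d. agents, each agent of type $\mathsf S$ gains at least $\gamma_0$ in expectation from that misreport. In particular, $\bar\gamma$ is bounded away from zero as $n\to\infty$.*

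The misreport lies outside the support of the distribution, so the theorem is consistent with the full-support result of Azevedo and Budish [2019].

### 5.1 The economy and its equilibria

The goods are $0,a,b,c$. Let $\nu=1/12$, and let $\eta>0$ and $K\ge\max\{1,2\eta\}$ be constants chosen later. Let $\kappa(z)=\min\{z,2z\}$. Let $f$ be a concave function with $f'(z)=\operatorname{median}\{1/2,\,2-z,\,3/2\}$. In the table, $x$ is consumption and $z$ is consumption minus endowment.

| Type | Endowment | Utility | Probability |
|---|---|---|---|
| $\mathsf D$ (dealer) | $41$ of every good | $z_0+\kappa(z_a)+f(z_b)+\kappa(z_c)$ | $\nu$ |
| $1$ | one $a$, one $b$ | $\min\{x_0,x_a\}$ | $\nu$ |
| $2$ | one unit of good $0$, one $a$ | $\min\{x_a,x_b\}$ | $\nu$ |
| $3$ | one $b$ | $\min\{x_0-1,x_c\}$ | $\nu$ |
| $\mathsf S$ (seller) | $K$ units of $c$ | $x_0$ | $\nu/K^2$ |
| $\mathsf B$ (buyer) | $2K$ units of good $0$ | $x_0+3\min\{x_c,K\}$ | $\nu/K^2$ |

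A seller's misreport is $x_0+3\min\{x_a,\eta\}$: she pretends to want $\eta$ units of $a$.

The idea is as follows. The trades of types 1 and 2 in good $a$ cancel up to $O(1)$, so her purchase raises the price of $a$. This makes type 2's demand for $b$ less elastic, and the price of $b$ fluctuates more. When the fluctuation is upward, type 3 spends part of its extra income on $c$, which is the good she sells.

Let $N_\theta$ be the number of agents whose true type is $\theta$, and define
$$U=N_{\mathsf D}+N_2-N_1-N_3,\qquad T=N_2-N_1,\qquad V=K(N_{\mathsf S}-N_{\mathsf B}).$$
Call a profile *balanced* if each of the six counts lies within ten percent of $n$ times its type's probability. For $y\ge0$, let
$$G(y,v)=\begin{cases}2&\text{if }v\le0,\\ \operatorname{median}\{1,\ y/v-1,\ 2\}&\text{if }v>0.\end{cases}$$

**Lemma 5.2.** *Consider a balanced profile in which everyone is truthful, except that one seller may make the misreport above. An equilibrium exists. Every equilibrium can be normalized so that $p_0=1$, $p_a,p_c\in[1,2]$, and $p_b=1+\xi$ with $|\xi|<1/2$. Moreover:*

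1. $\xi=U\big/\big(N_{\mathsf D}+N_2/(1+p_a+\xi)\big)$.
2. *If $V\ne0$, then $p_c=G(N_3\xi_+,V)$, where $\xi_+=\max\{\xi,0\}$.*
3. *If nobody misreports and $0<U<T$, then $p_a=1$.*
4. *If a seller misreports and $|U|(|T|+|U|)/N_{\mathsf D}<\eta$, then $p_a=2$.*

*Proof.* Utilities are continuous, concave, and locally nonsatiated, and the total endowment is strictly positive. So a quasi-equilibrium exists, and in it every agent with positive wealth maximizes her utility [Mas-Colell et al., 1995, Section 17.BB]. Dealers have positive wealth and strictly increasing utilities, so all prices are positive. Hence all present agents have positive wealth, and the quasi-equilibrium is an equilibrium.

Now fix any equilibrium. Its prices are positive. The dealers' average bundle is optimal for a dealer, by concavity. The other agents' endowments total at most $10N_{\mathsf D}$ units, so they can afford at most that many units of the most expensive good. The average dealer therefore holds some of that good.

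Since a dealer's marginal utilities lie in $[1/2,2]$, every price is at least a quarter of the largest price. The other agents then hold at most $40N_{\mathsf D}$ units of each good, so the average dealer's bundle is strictly positive.

Prices are thus proportional to a supergradient of the dealer's utility at that bundle. Normalize $p_0=1$. Each of $p_a$ and $p_c$ lies in $[1,2]$. It equals $2$ if the non-dealers' net demand for that good is positive, and $1$ if it is negative. Also $p_b=f'(\bar z_b)$, where $\bar z_b$ is the dealers' average net purchase of $b$.

At such prices, the net trades of types 1, 2, and 3 are unique:

| Type | Good $a$ | Good $b$ | Good $c$ |
|---|---|---|---|
| 1 | $\xi/(1+p_a)$ | $-1$ | $0$ |
| 2 | $-\xi/(1+p_a+\xi)$ | $1-\xi/(1+p_a+\xi)$ | $0$ |
| 3 | $0$ | $-1$ | $\xi_+/(1+p_c)$ |

Each seller sells $K$ units of $c$, and each buyer buys $K$ units. A misreporting seller also buys $\eta$ units of $a$, which she can afford because $K\ge2\eta$.

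Clearing the market for $b$ gives
$$N_{\mathsf D}\bar z_b=N_1+N_3-N_2+\frac{N_2\xi}{1+p_a+\xi}.$$
At a balanced profile, $(N_1+N_3-N_2)/N_{\mathsf D}\in(1/2,3/2)$. This rules out $\xi=1/2$, which needs $\bar z_b\le1/2$, and $\xi=-1/2$, which needs $\bar z_b\ge3/2$. Hence $\xi=1-\bar z_b$, and part 1 follows.

The non-dealers' net demand for $c$ is $N_3\xi_+/(1+p_c)-V$, which gives part 2.

Finally, the net demand of types 1 and 2 for $a$ is
$$I=\frac\xi{1+p_a}\Big(\frac{N_2\xi}{1+p_a+\xi}-T\Big).$$
By part 1, $\xi$ has the sign of $U$, we have $|\xi|\le|U|/N_{\mathsf D}$, and $N_2\xi/(1+p_a+\xi)$ lies between $0$ and $U$. If $0<U<T$, then $I<0$, which proves part 3. In general $|I|\le|U|(|T|+|U|)/N_{\mathsf D}$. Under the hypothesis of part 4, the net demand $I+\eta$ is therefore positive. ∎

### 5.2 The gain from misreporting

*Proof of Theorem 5.1.* Condition on agent $i$ being a seller. The profile is unbalanced with exponentially small probability, and her utility always lies between $0$ and $O(n)$. Unbalanced profiles therefore contribute $o(1)$ to her expected gain, and we ignore them below.

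By the central limit theorem, $(U,T,V)/\sqrt{\nu n}$ converges in distribution to a centered Gaussian vector $(\tilde U,\tilde T,\tilde V)$ with covariance
$$\begin{pmatrix}4&2&0\\2&2&0\\0&0&2\end{pmatrix}.$$
This law is nondegenerate and does not depend on $K$ or $\eta$. Jointly, $J=|U|(|T|+|U|)/N_{\mathsf D}$ converges in distribution to $\tilde J=|\tilde U|(|\tilde T|+|\tilde U|)$.

We write $o_P(1)$ for terms that tend to zero in probability, uniformly over the choice of equilibrium. By part 1 of Lemma 5.2,
$$N_3\xi=U\Big(\frac{1+p_a}{2+p_a}+o_P(1)\Big).$$
The fraction increases from $2/3$ at $p_a=1$ to $3/4$ at $p_a=2$. Accordingly, let
$$G_{\rm lo}=G(\tfrac23U_+,V),\qquad G_{\rm hi}=G(\tfrac34U_+,V).$$

Let $p_c$ and $p_c'$ be the prices selected when agent $i$ is truthful and when she misreports. The function $G(\cdot,V)$ is nondecreasing and $1/|V|$-Lipschitz, $\Pr[V=0]\to0$, and $U/V$ is bounded in probability. Lemma 5.2 therefore gives:

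- $p_c\le G_{\rm hi}+o_P(1)$ in all cases;
- $p_c=G_{\rm lo}+o_P(1)$ when $0<U<T$;
- $p_c'=G_{\rm hi}+o_P(1)$ when $J<\eta$.

All these prices lie in $[1,2]$, so
$$p_c'-p_c\ge(G_{\rm hi}-G_{\rm lo})\mathbf 1_{0<U<T}-\mathbf 1_{J\ge\eta}-o_P(1).$$

The function $G$ is bounded, invariant under scaling both arguments, and continuous where $v\ne0$. Hence
$$\liminf_{n\to\infty}\mathbb E[p_c'-p_c]\ge\Delta-\Pr[\tilde J\ge\eta],$$
where
$$\Delta=\mathbb E\Big[\big(G(\tfrac34\tilde U_+,\tilde V)-G(\tfrac23\tilde U_+,\tilde V)\big)\mathbf 1_{0<\tilde U<\tilde T}\Big].$$
The integrand is nonnegative. It is positive on the nonempty open set where $0<3\tilde V<\tilde U<\min\{4\tilde V,\tilde T\}$. Thus $\Delta\in(0,1]$ is an absolute constant.

Choose $\eta\ge1$ so that $\Pr[\tilde J\ge\eta]\le\Delta/2$, and then set $K=8\eta/\Delta$. The seller's true utility is $Kp_c$ when she is truthful and at least $Kp_c'-2\eta$ when she misreports. Her expected gain is at least
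$$K\Delta/2-2\eta-o(1)=2\eta-o(1),$$
uniformly over Walrasian mechanisms. The theorem follows with $\gamma_0=\eta$. ∎

## 6 Conclusion

We determined how many agents an efficient, voluntary, unsubsidized exchange needs for the average gain from misreporting to be small under every i.i.d. distribution. In the concave domain, the number is linear in the number of goods, and clearing prices are optimal up to a constant factor. In the indivisible domain with random absence, it is quadratic. With income effects, no market size suffices for Walrasian mechanisms.

Three questions remain open. First, our mechanism for indivisible goods avoids a deficit only in expectation, and we do not know the optimal rate if it must do so at every profile. Second, Theorem 4.4 does not cover $m<2\log_2n$. Third, Theorem 5.1 leaves open whether some other efficient and individually rational mechanism has uniformly vanishing gains in the presence of income effects.

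## References

- E. Azevedo and E. Budish. Strategy-proofness in the large. *Review of Economic Studies*, 2019.
- M.-F. Balcan, T. Sandholm, and E. Vitercik. Estimating approximate incentive compatibility. *EC*, 2019.
- B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 1988.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- R. Cole and Y. Tao. Large market games with near optimal efficiency. *EC*, 2016.
- N. Devanur and T. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. *EC*, 2009.
- P. Dütting, Z. Feng, H. Narasimhan, D. Parkes, and S. Ravindranath. Optimal auctions through deep learning. *ICML*, 2019.
- F. Echenique, A. Erlanson, and A. Vakarova. Fairness and incentives in combinatorial assignment. arXiv:2611.31557, 2026.
- M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis. The price of anarchy in large games. *STOC*, 2016.
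- J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? *STOC*, 2016.
- L. Hurwicz. On informationally decentralized systems. In *Decision and Organization*, 1972.
- M. Jackson and A. Manelli. Approximately competitive equilibria in large finite economies. *Journal of Economic Theory*, 1997.
- B. Lubin and D. Parkes. Quantifying the strategyproofness of mechanisms via metrics on payoff distributions. *UAI*, 2009.
- G. Mailath and A. Postlewaite. Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 1990.
- L. Makowski and J. Ostroy. Vickrey–Clarke–Groves mechanisms and perfect competition. *Journal of Economic Theory*, 1987.
- A. Mas-Colell, M. Whinston, and J. Green. *Microeconomic Theory*. Oxford University Press, 1995.
- R. P. McAfee. A dominant strategy double auction. *Journal of Economic Theory*, 1992.
- R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 1983.
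- T. Nguyen. What makes a market large? arXiv:2612.06241, 2026.
- D. Parkes, J. Kalagnanam, and M. Eso. Achieving budget-balance with Vickrey-based payment schemes in exchanges. *IJCAI*, 2001.
- D. J. Roberts and A. Postlewaite. The incentives for price-taking behavior in large exchange economies. *Econometrica*, 1976.
- A. Rustichini, M. Satterthwaite, and S. Williams. Convergence to efficiency in a simple market with incomplete information. *Econometrica*, 1994.
- J. Swinkels. Efficiency of large private value auctions. *Econometrica*, 2001.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. Watt. Strong monotonicity and perturbation-proofness of Walrasian equilibrium. Working paper, 2026.
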